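\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\At}{\tilde{\bm{A}}}
\newcommand{\D}{\bm{D}}
\newcommand{\M}{\bm{M}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xs}{\bm{x}_\star}
\newcommand{\W}{\mathcal{W}}
\newcommand{\proj}{\mathcal{P}_{\mathcal{W}}}

\begin{document}

\title{A Short Convergence Proof for Stochastic Gradient Descent with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mSGD method of Ma and Needell solves a least squares problem from rows whose entries are missing at random. Their main theorem bounds the mean squared error after $k$ iterations by $17G(1+\log k)/(\mu^2k)$. We give a self-contained proof, under a page long, of the stronger bound $G/(\mu^2k)$ with the same $G$ and $\mu$. It rests on one observation: each coordinate of the update is a product of two independent random variables, so its first two moments can be read off exactly. As supplements, we treat a mask that is drawn only once, and we show that the companion theorem for a fixed step size is false as printed and correct it.
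\end{abstract}

\section{Introduction}

Row-by-row solvers suit linear systems that are too large to store. When the rows are also incomplete, filling the gaps with zeros steers such a solver to the wrong answer. Ma and Needell~\cite{MN} removed this bias with a diagonal correction and called the resulting method mSGD.

Let $\A\in\C^{m\times n}$ have full column rank and let $\bb\in\C^m$. The system $\A\x=\bb$ may be inconsistent. We observe $\bb$ and the entrywise product $\At=\D\circ\A$, where $\D$ is a random mask of zeros and ones, and we seek
\[
\xs=\operatorname*{arg\,min}_{\x}\ \frac1{2m}\|\A\x-\bb\|^2 .
\]
The main theorem of Ma and Needell \cite[Theorem~1]{MN} states that mSGD with decreasing step sizes converges to $\xs$ at an explicit rate. (We use the numbering of the arXiv version.)

\textbf{Contributions.} We reprove this theorem, with a better rate, from a single factorization of the update. The whole proof is Lemma~\ref{lem:moments} together with Section~\ref{sec:proofmain}, and it uses no outside convergence result. The remaining results are not needed for it. They settle what holds for a fixed step size and for a fixed mask.

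\subsection{Stochastic Gradient Descent}

An analysis of Stochastic Gradient Descent (SGD) has two parts. One first controls the mean and second moment of the update, and then solves a recursion for the error.

The first part is where missing data causes work. In \cite[Lemmas~2 and~4]{MN} the two moments are found separately. The update is split into a naive gradient and a correction, and each piece is expanded and bounded over several pages. Du and Sun~\cite{DS} use the same splitting for a block method in which $\bb$ is incomplete too. Sportisse et al.~\cite{SBDJ} study averaged iterates, and Ma, Needell and Xue~\cite{MNX} treat tensor systems. Our simplification is to keep the two pieces together. The correction cancels exactly the dependence between a coordinate of the masked row and the masked residual, and after that nothing is left to expand.

Related ideas are well known. The correction is inverse probability weighting~\cite{HT}, which is used for covariance matrices in~\cite{LW} and for general monomials in~\cite{KWM}. When the learner may choose which entries to see, Cesa-Bianchi et al.~\cite{CSS} and Hazan and Koren~\cite{HK} multiply independently sampled estimates of the row and of the residual. The point here is that mSGD already has this form, coordinate by coordinate, although it uses a single mask.

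For the second part, \cite{MN} invokes the last-iterate theorem of Shamir and Zhang~\cite{SZ}, which concerns function values. For distances, the classical recursion of \cite{NJLS} and \cite[Lemma~1]{RSS} suffices and loses no logarithm. We solve it by weighted telescoping, in the spirit of~\cite{LSB}, and claim no novelty for this step.

\textbf{Outline.} Section~\ref{sec:msgd} describes the method and states the results. Section~\ref{sec:examples} gives two examples that mark their limits, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Stochastic Gradient Descent for Missing Data}\label{sec:msgd}

The entries $\delta_{ij}$ of $\D$ are independent Bernoulli variables with mean $p\in(0,1]$. Unless stated otherwise, every iteration draws a uniform row index and a new mask, independently of each other and of the past. This is the independence on which the analysis in~\cite{MN} relies, and the experiments there redraw the mask accordingly; see also \cite[Assumption~1]{MNX}. Theorem~\ref{thm:once} covers a mask drawn only once.

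\textbf{Notation.} We write $\A_i$ and $\At_i$ for the $i$th rows, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The set $\W$ is compact, convex and contains $\xs$. The projection onto it is $\proj$, and $B=\max_{\x\in\W}\|\x\|^2$. Put
\[
\M=\frac{\A^*\A}{m},\qquad \mu=\frac{\sigma_{\min}^2(\A)}{m},\qquad
Q=\frac1m\sum_i\|\A_i\|^4,\qquad S=\frac1m\sum_i\|\A_i\|^2|b_i|^2 .
\]
Thus $\mu>0$ is the least eigenvalue of $\M$.

\subsection{The method}

Given a row index $i$ and its mask, mSGD uses the direction
\begin{equation}\label{eq:g}
g(\x)=\frac1{p^2}\At_i^*\big(\At_i\x-pb_i\big)-\frac{1-p}{p^2}\operatorname{diag}\big(\At_i^*\At_i\big)\x ,
\end{equation}
where $\operatorname{diag}$ sets the off-diagonal entries to zero. From a point $\x_0\in\W$ it iterates
\[
\x_k=\proj\big(\x_{k-1}-\alpha_k\,g(\x_{k-1})\big),\qquad k=1,2,\dots
\]
The output $\x_k$ of the $k$th iteration is written $\x^{k+1}$ in~\cite{MN}.

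\subsection{Main Results}

The constant in \cite[Theorem~1]{MN} is
\[
G=\frac{2B}{p^2}\Big(1+\frac{(1-p)(2-p)}{p}\Big)Q+\frac{2}{p^2}S .
\]
We use only that $G\ge 2(BQ+S)/p^2$.

\begin{theorem}\label{thm:main}
We have $\E\|g(\x)\|^2\le G$ for every $\x\in\W$. With $\alpha_k=1/(\mu k)$, mSGD satisfies
\[
\E\|\x_k-\xs\|^2\le\frac{G}{\mu^2k}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

This contains both assertions of \cite[Theorem~1]{MN}, whose error bound is larger by the factor $17(1+\log k)$.\footnote{The derivation of $G$ in \cite[Lemma~4]{MN} bounds $|\A_i\x-b_i|^2$ by $|\A_i\x|^2+|b_i|^2$, which omits a factor $2$. Theorem~\ref{thm:main} shows that the constant in \cite[Theorem~1]{MN} is valid nonetheless.}

We turn to a fixed step size. Define
\[
L_g=\frac{\max_i\|\A_i\|^2}{p^2},\qquad
R=\frac1m\sum_i\|\A_i\|^2|\A_i\xs-b_i|^2,
\]
\[
G_\star(t)=\frac{2R}{p^2}+\frac{2(1-p)(2-p)}{p^3}\,Qt ,
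\]
and consider the following statement: for $\alpha_k=\alpha\in(0,1/L)$ and all $k$,
\begin{equation}\label{eq:fixed}
\E\|\x_k-\xs\|^2\le r^k\|\x_0-\xs\|^2+\frac{\alpha\,G_\star(t)}{\mu(1-\alpha L)},
\qquad r=1-2\alpha\mu(1-\alpha L).
\end{equation}
Theorem~2 of~\cite{MN} asserts \eqref{eq:fixed} with $L=L_g$ and $t=\|\xs\|^2$. Section~\ref{sec:examples} shows that this is false in general. It is enough to change either one of the two parameters.

\begin{theorem}\label{thm:fixed}
Statement \eqref{eq:fixed} holds in each of the following cases:
\begin{itemize}
\item[(a)] $L=L_g$ and $t=B/16$;
\item[(b)] $L=L_g+\dfrac{(1-p)Q}{4p^2\mu}$ and $t=\|\xs\|^2$.
\end{itemize}
In particular, \cite[Theorem~2]{MN} holds as printed whenever $B\le16\|\xs\|^2$.
\end{theorem}

A horizon that depends on the radius of $\W$, as in (a), is stated for consistent tensor systems in \cite[Theorem~2]{MNX}. A bound of type (b), with different constants, is proved in \cite[Theorem~3]{DS}.

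For a matrix $\At$ that is fixed in advance, \cite{MN} claims its results only when no row is reused. Sportisse et al.\ \cite[Section~4.3]{SBDJ} pointed out that the updates for a fixed mask are biased whether rows are sampled with or without replacement. The next theorem shows that the bound of \cite[Theorem~1]{MN} still holds for $k\le m$ under both schemes.

\begin{theorem}\label{thm:once}
Suppose that $\D$ is drawn once, that rows are sampled uniformly and independently of $\D$, and that $\alpha_k=1/(\mu k)$. Then
\[
\E\|\x_k-\xs\|^2\le\frac{G}{\mu^2k}\cdot
\begin{cases}
1+\log k+k/m&\text{with replacement, for }k\ge1,\\
2(1+\log k)&\text{without replacement, for }1\le k\le m.
\end{cases}
\]
\end{theorem}

\textbf{Complete data.} For $p=1$ the method is ordinary SGD. Both parts of Theorem~\ref{thm:fixed} then coincide with the statement in~\cite{MN}, which has the form of the bound in~\cite{NWS}.

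\section{Examples}\label{sec:examples}

\textbf{A fixed step size below $1/L_g$ can be unstable.} Let $p=1/2$, $\bb=0$ and $m>32$. Let $\A$ have $m-1$ rows $(1,1)$ and one row $(1,-1)$. Then $\xs=0$, $\mu=2/m$, $L_g=8$ and $G_\star(\|\xs\|^2)=0$. For a row $(1,s)$ we have $g(\x)=\bm H\x$, where $\bm H$ is equally likely to be
\[
\begin{pmatrix}0&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}2&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}0&0\\0&2\end{pmatrix},\quad
\begin{pmatrix}2&4s\\4s&2\end{pmatrix}.
\]
Take $0<\alpha<1/8$, $\x_0=(1,-1)^T$ and any $K\ge1$. Let $\W$ be the ball of radius $2^K\|\x_0\|$ about the origin. Since $\|\bm H\x\|\le6\|\x\|$, the projection is inactive for the first $K$ steps.

For $\x=(y,z)^T$ put $d=y-z$. In the four cases above, the first coordinate of $g(\x)$ minus the second equals $0$, $2y$, $-2z$ and $(2-4s)d$. Its mean is $2d/m$, because $\E s=1-2/m$. Its second moment is at least $d^2$, because $|2-4s|\ge2$. Each step therefore multiplies $\E d^2$ by at least $1-4\alpha/m+\alpha^2$. As $\|\x\|^2\ge d^2/2$ with equality at $\x_0$,
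\[
\E\|\x_k\|^2\ge\big(1+\alpha(\alpha-4/m)\big)^k\|\x_0\|^2\qquad(k\le K).
\]
For $m=80$ and $\alpha=1/10$ this lower bound is $1.005^k\|\x_0\|^2$, whereas \cite[Theorem~2]{MN} gives the upper bound $0.999^k\|\x_0\|^2$. Growth occurs as soon as $\alpha>4/m$, and Theorem~\ref{thm:fixed}(b) allows $\alpha<1/(m+8)$. So the step size range in (b) is sharp here up to a constant factor.

The proof in~\cite{MN} breaks down where it uses co-coercivity of $g$, which requires $\bm H$ to be positive semidefinite. The last matrix above has the eigenvalue $-2$. The same matrix contradicts the almost sure co-coercivity stated in \cite[Lemma~3]{SBDJ}.

\textbf{A mask drawn once leaves an error floor.} Let $p<1$ and $\x_0\ne\xs$. With probability $(1-p)^{mn}$ all entries are missing and the iterates never move. Hence no bound that tends to zero as $k\to\infty$ can hold for a fixed mask. Either new masks, as in Theorem~\ref{thm:main}, or a term that does not decay, as in Theorem~\ref{thm:once}, is necessary.

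\section{Conclusion}\label{sec:conclusion}

The diagonal correction in mSGD was designed to remove a bias. It also makes each coordinate of the update a product of independent factors. This yields both moments at once and reduces the convergence theorem to a telescoping sum. The same moments identify the term missing from the fixed step size bound.

\section{Appendix}

We first compute the moments of $g$ and then prove the three theorems in order. Throughout, $\e=\x-\xs$ and $u_k=\E\|\x_k-\xs\|^2$.

\begin{lemma}\label{lem:moments}
For every $\x\in\C^n$ we have $\E g(\x)=\M\e$ and
\begin{equation}\label{eq:second}
\E\|g(\x)\|^2\le\frac1{mp}\sum_i\|\A_i\|^2|\A_i\x-b_i|^2+\frac{1-p}{4p^2}\,Q\|\x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, and write $\A_i=(a_1,\dots,a_n)$, $\rho=\A_i\x-b_i$ and $\xi_j=\delta_{ij}/p$. The $\xi_j$ are independent, with mean $1$ and second moment $1/p$. In coordinate $j$ of \eqref{eq:g}, the correction lowers the coefficient of $|a_j|^2x_j$ from $\delta_{ij}/p^2$ to $\xi_j$. Hence
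\begin{equation}\label{eq:factor}
g(\x)_j=\xi_j\bar a_j\Big(a_jx_j+\sum_{l\ne j}\xi_la_lx_l-b_i\Big)
=\xi_j\bar a_j\Big(\rho+\sum_{l\ne j}(\xi_l-1)a_lx_l\Big).
\end{equation}
The bracket does not involve $\xi_j$, and the terms of the last sum are independent with mean zero. Taking expectations over the mask gives
\[
\E_\delta\, g(\x)_j=\bar a_j\rho,\qquad
\E_\delta|g(\x)_j|^2=\frac{|a_j|^2}{p}\Big(|\rho|^2+\frac{1-p}{p}\sum_{l\ne j}|a_l|^2|x_l|^2\Big).
\]
Averaging the first identity over $i$ gives $\A^*(\A\x-\bb)/m$, which equals $\M\e$ by the normal equations. For \eqref{eq:second}, sum the second identity over $j$, use $|a_l|^2(\|\A_i\|^2-|a_l|^2)\le\|\A_i\|^4/4$, and average over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
For $\x\in\W$ we have $|\A_i\x-b_i|^2\le2B\|\A_i\|^2+2|b_i|^2$, so \eqref{eq:second} gives
\[
\E\|g(\x)\|^2\le\frac2p(BQ+S)+\frac{1-p}{4p^2}BQ\le\frac{2}{p^2}(BQ+S)\le G .
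\]
Projection onto $\W$ does not increase the distance to $\xs\in\W$. Expanding $\|\e-\alpha g(\x)\|^2$ and using $\E g(\x)=\M\e$, we get
\begin{equation}\label{eq:step}
\E\big\|\proj(\x-\alpha g(\x))-\xs\big\|^2\le\|\e\|^2-2\alpha\,\e^*\M\e+\alpha^2\,\E\|g(\x)\|^2 .
\end{equation}
Apply this conditionally on $\x=\x_{k-1}$, with $\alpha=1/(\mu k)$ and $\e^*\M\e\ge\mu\|\e\|^2$. Taking expectations and multiplying by $k^2$,
\[
k^2u_k\le k(k-2)\,u_{k-1}+\frac G{\mu^2}\le(k-1)^2u_{k-1}+\frac G{\mu^2}\qquad(k\ge1).
\]
These inequalities telescope to $k^2u_k\le kG/\mu^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Insert $|\A_i\x-b_i|^2\le2|\A_i\e|^2+2|\A_i\xs-b_i|^2$ into \eqref{eq:second} to obtain
\[
\E\|g(\x)\|^2\le2L_g\,\e^*\M\e+\frac{2R}p+\frac{1-p}{4p^2}\,Q\|\x\|^2 .
\]
In case (a) use $\|\x\|^2\le B$. In case (b) use $\|\x\|^2\le2\e^*\M\e/\mu+2\|\xs\|^2$. Either way,
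\[
\E\|g(\x)\|^2\le2L\,\e^*\M\e+2G_\star(t)\qquad(\x\in\W),
\]
a bound of the expected smoothness type used in~\cite{Gower}. Since $\alpha L<1$, inequality \eqref{eq:step} now gives $u_k\le ru_{k-1}+2\alpha^2G_\star(t)$. Also $\mu\le\max_i\|\A_i\|^2\le L$, so $1/2\le r<1$. Iterating yields $u_k\le r^ku_0+2\alpha^2G_\star(t)/(1-r)$, which is \eqref{eq:fixed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:once}}

We bound the bias uniformly over $\W$, a strategy that Shamir~\cite{Shamir} used for sampling without replacement from complete data.

\begin{proof}
We may assume $B>0$. For $\x\in\W$ let $\vv=(\x/\sqrt B,\,-1)\in\C^{n+1}$, so that $\|\vv\|^2\le2$. By \eqref{eq:factor}, the direction for row $i$ is $\Z_i\vv$, where $\Z_i$ is obtained from the $n\times(n+1)$ matrix $\A_i^*(\sqrt B\A_i,\ b_i)$ by multiplying each entry by a weight $\xi_j$ or $\xi_j\xi_l$ with $l\ne j$. These weights have mean $1$ and second moment at most $p^{-2}$. With $\bar\Z=\frac1m\sum_i\E\Z_i$, it follows that
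\[
\bar\Z\vv=\M\e,\qquad
\frac1m\sum_i\E\|\Z_i-\bar\Z\|_F^2\le\frac1m\sum_i\E\|\Z_i\|_F^2\le\frac{BQ+S}{p^2}\le\frac G2 .
\]

Let $I_k$ be the set of rows eligible at step $k$. Its size $N_k$ is $m$ with replacement and $m-k+1$ without. It is uniform among sets of that size and independent of $\D$. Put
\[
\Y_k=\frac1{N_k}\sum_{i\in I_k}(\Z_i-\bar\Z),\qquad \bm C_i=\E\Z_i-\bar\Z .
\]
The $\Z_i$ are independent and $\sum_i\bm C_i=0$. So the cross terms in $\E\|\Y_k\|_F^2$ add up to a nonnegative multiple of $\sum_{i\ne j}\langle\bm C_i,\bm C_j\rangle=-\sum_i\|\bm C_i\|_F^2\le0$. Each row lies in $I_k$ with probability $N_k/m$, so the diagonal terms give $\E\|\Y_k\|_F^2\le G/(2N_k)$.

Now take $\x=\x_{k-1}$. Given $\D$ and the earlier row choices, the $k$th direction has mean $\M\e+\Y_k\vv$. Its row index $i_k$ is uniform and independent of $\D$, so its unconditional second moment is at most $2\E\|\Z_{i_k}\|_F^2\le G$. Expand the square as in \eqref{eq:step} and use $2|\e^*\Y_k\vv|\le\mu\|\e\|^2+2\|\Y_k\|_F^2/\mu$. This gives
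\[
u_k\le(1-\alpha_k\mu)\,u_{k-1}+\frac{\alpha_kG}{\mu N_k}+\alpha_k^2G,
\quad\text{that is,}\quad
ku_k\le(k-1)u_{k-1}+\frac G{\mu^2}\Big(\frac1{N_k}+\frac1k\Big).
\]
Telescope and use $\sum_{j\le k}1/j\le1+\log k$. With replacement, $\sum_{j\le k}1/N_j=k/m$. Without replacement, $N_j\ge k-j+1$, so this sum is at most $1+\log k$.
\end{proof}

\end{document}
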